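\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\noindent{\large\textbf{On the Skitovich--Darmois theorem for a given automorphism of a locally compact Abelian group with finite-dimensional maximal torus}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $X$ be a second countable locally compact Abelian group containing no infinite-dimensional torus, and let $\delta$ be a topological automorphism of $X$. Let $\xi_1,\xi_2$ be independent random variables with values in $X$ and non-vanishing characteristic functions. We find all $\delta$ for which the independence of $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ forces $\xi_1,\xi_2$ to be Gaussian. If $X$ has finite dimension, the condition is that $\delta$ has no totally negative eigenvalue on the maximal torus of $X$. In infinite dimension the action on the maximal torus does not always decide the question, and we determine when it does. It follows that a theorem of Feldman and Myronyuk on groups containing exactly one circle fails in infinite dimension, and we prove a corrected version. In the counterexample, the non-Gaussian distributions come from indeterminate strong Stieltjes moment problems.

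\bigskip

\noindent\textbf{1. Introduction}

\bigskip

\noindent By the Skitovich--Darmois theorem, independent real random variables are Gaussian as soon as two linear forms in them with nonzero coefficients are independent (\cite[Ch. 3]{KLR}). For groups, G.~Feldman proved the following analogue \cite{Fe2003}. Here $\mathbb{T}$ is the circle group.

\textbf{Theorem A.} \textit{Suppose that a second countable locally compact Abelian group $X$ has no subgroup topologically isomorphic to $\mathbb{T}$. Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent $X$-valued random variables with non-vanishing characteristic functions. If two linear forms in the $\xi_j$, whose coefficients are topological automorphisms of $X$, are independent, then all $\xi_j$ are Gaussian.}

We consider two variables. A change of variables then brings the forms to
$$L_1=\xi_1+\xi_2,\qquad L_2=\xi_1+\delta\xi_2,\qquad \delta\in{\rm Aut}(X).$$
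Call a pair $(\mu_1,\mu_2)$ of distributions with non-vanishing characteristic functions a \textit{solution} if $L_1$ and $L_2$ are independent whenever the $\xi_j$ are independent with distributions $\mu_j$. A solution is \textit{Gaussian} if both $\mu_j$ are Gaussian. We say that $\delta$ \textit{characterizes the Gaussian distribution} if every solution is Gaussian.

When $X$ contains a circle, non-Gaussian solutions may exist. The solutions were studied for $\mathbb{T}^2$ in \cite{MF2008}, and for the product of $\mathbb{T}$ with the real line or a solenoid in \cite{FM2011}. See \cite{Fe2017} for $\delta=-I$, \cite{Fe2009} for ${\rm Ker}(I-\delta)=\{0\}$, and the monograph \cite{FeBook}. The work closest to ours is that of G.~Feldman and M.~Myronyuk \cite{FM2018}. They consider $X=\mathbb{R}^a\times K\times\mathbb{T}$, where $K$ is a connected compact group containing no circle. Their Theorem 3 makes two assertions. If $\delta|_{\mathbb{T}}=I$, then all solutions are Gaussian. If $\delta|_{\mathbb{T}}=-I$, then the $\mu_j$ are convolutions of Gaussian distributions with signed measures on $\mathbb{Z}(2)=\{\pm1\}\subset\mathbb{T}$.

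Nothing about $\delta$ enters these assertions except its restriction to the circle. This suggests the following question.

\textbf{Problem 1.} \textit{Does the restriction of $\delta$ to the maximal torus of $X$ determine whether $\delta$ characterizes the Gaussian distribution? If it does not, what does?}

We solve Problem 1 for all groups whose maximal torus $T$ has finite dimension; the dimension of $X$ itself may be infinite. Let $T_\delta\subset T$ be the torus generated by those circles whose tangent vector is an integral of eigenvectors of $\delta$ with negative eigenvalues. We prove that $\delta$ characterizes the Gaussian distribution if and only if the integer matrix $M$ of $\delta$ on $T_\delta$ satisfies $\det(I-M)=\pm1$ and has a cyclic vector modulo 2 (Theorem 1).

An algebraic number is \textit{totally negative} if all its conjugates are negative. For $X$ of finite dimension the criterion says that $\delta|_T$ has no totally negative eigenvalue, so the first question has a positive answer. For such $X$ and every $\delta$, each solution is a convolution of a Gaussian solution with signed measures on an explicit finite group (Theorem 2). This extends the description in \cite{FM2018} from one circle to tori of any finite dimension.

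In infinite dimension the answer is negative, because even a fixed vector can be an integral of eigenvectors with negative eigenvalues (Theorem 3 and Corollary 1). In particular, the first assertion of \cite[Theorem 3]{FM2018} is false for some infinite-dimensional $K$. In Section 4 we give an explicit counterexample, replace the first assertion by a correct one, and confirm the second (Theorem 4). We also relate the counterexample to a moment problem (Proposition 1). Groups containing $\mathbb{T}^{\aleph_0}$ and forms in more than two variables are not treated.

Several tools come from earlier work. Lemma 4 uses the finite difference method, as in \cite[\S10]{FeBook}. Lemma 3 lifts distributions to a vector space, as in \cite{Fe1979,FM2018}. Multiplication of a Gaussian solution of large variance by a periodic function was used on $\mathbb{T}^2$ in \cite{MF2008} and \cite[\S3]{FeHeyde}, and sign factors of the type $(-1)^{mn}$ go back to \cite{Fe1986}. The counterexample rests on the indeterminacy of the log-normal weight, found by Stieltjes. For self-adjoint extensions in moment problems see \cite{Simon}. Gaussian measures are built from fields of eigenvectors in linear dynamics as well \cite{BG}.

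We now fix notation. The character group of $X$ is $Y$, the value of $y\in Y$ at $x\in X$ is $(x,y)$, and $A(X,H)$ is the annihilator of $H\subset Y$. The connected component of zero is $c_X$, and $\dim X=\dim c_X$. The automorphism of $Y$ adjoint to $\delta$ is always denoted by $\varepsilon$. A distribution is Gaussian if its characteristic function is $(x,y)e^{-b(y,y)}$, where $b$ is a continuous symmetric biadditive real function with $b(y,y)\ge0$. Degenerate distributions are thus Gaussian.

For a non-vanishing function $f$ on $Y$ with $f(0)=1$, put
$$\partial f(u,v)=\frac{f(u+v)}{f(u)f(v)}.$$
Written out in terms of $f$, the expression
\begin{equation}\label{third}
\frac{\partial f(u+v,w)}{\partial f(u,w)\,\partial f(v,w)}
\end{equation}
is seen to be symmetric in $u,v,w$.

Suppose that $f$ is a characteristic function and that $\partial f$ is multiplicative in each variable. Then $\partial f(u,v)=\partial f(-u,-v)=\overline{\partial f(u,v)}$ and $\partial f(u,u)=\partial f(u,-u)^{-1}=|f(u)|^2$. Therefore
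\begin{equation}\label{bimult}
\partial f=(-1)^{\omega}e^{-2b},\qquad \omega(u,u)=0,\qquad |f(u)|=e^{-b(u,u)},
\end{equation}
where $b$ and $\omega$ are symmetric and biadditive, with values in $\mathbb{R}$ and in the field $\mathbb{F}_2$ respectively. If $\omega=0$, then $f(y)e^{b(y,y)}$ is a character. So a distribution with non-vanishing characteristic function $f$ is Gaussian exactly when $\partial f$ is positive and multiplicative in each variable.

\bigskip

\noindent\textbf{2. Reduction of Problem 1 to the torus $T_\delta$}

\bigskip

We collect three known facts in a lemma.

\textbf{Lemma 1.} \textit{Let $X$ be a second countable locally compact Abelian group and $\delta\in{\rm Aut}(X)$.}

(a) (\cite[\S10.1]{FeBook}) \textit{Distributions with non-vanishing characteristic functions $f_1,f_2$ form a solution if and only if}
\begin{equation}\label{SD}
\partial f_1(u,v)\,\partial f_2(u,\varepsilon v)=1,\qquad u,v\in Y.
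\end{equation}

(b) (\cite{Fe2003}) \textit{Both distributions of a solution have shifts supported in $c_X$.}

(c) (\cite[Lemma 3]{FM2018}) \textit{We have $c_X\cong\mathbb{R}^a\times K\times\mathbb{T}^m$, where $K$ is a connected compact group containing no circle and $m\le\aleph_0$.}

The factor $T=\mathbb{T}^m$ contains every circle in $X$. We call it the maximal torus. \textit{From now on $X$ is second countable and $m$ is finite.} By Lemma 1(b), we may replace $X$ by $c_X$ in all proofs. We therefore assume that $X$ is connected; for a general $X$, the objects defined below are those of $c_X$.

Thus $Y=\mathbb{R}^a\times D$, where $D$ is countable, discrete and torsion-free. Embed $Y$ in the vector space $V=\mathbb{R}^a\times(D\otimes\mathbb{R})$, of dimension $\dim X\le\aleph_0$. Continuous additive and biadditive real functions on $Y$ extend uniquely to linear and bilinear forms on $V$, and $\varepsilon$ extends to a linear automorphism. An inequality between quadratic forms passes from $Y$ to $V$, by homogeneity and by continuity on finite-dimensional subspaces.

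Let $\mathfrak{g}$ be the space of all linear functionals on $V$, with the topology of pointwise convergence. This is the Lie algebra of $X$, a product of at most countably many lines. Put
$$(\exp x,y)=e^{ix(y)},\qquad (\delta x)(v)=x(\varepsilon v),\qquad
\Lambda=\{x\in\mathfrak{g}:x(Y)\subset\mathbb{Z}\}.$$
The map $\exp:\mathfrak{g}\to X$ is a continuous homomorphism with kernel $2\pi\Lambda$. We have $Y=Y_0\times\mathbb{Z}^m$, where $Y_0=A(Y,T)$. Since $\mathbb{R}^a\times K$ contains no circle, $Y_0$ has no nonzero continuous homomorphism to $\mathbb{Z}$. Hence the $m$ integer coordinates form a basis of $\Lambda$, and $\delta$ acts on $\Lambda$ by the matrix of $\delta|_T$.

Denote by $\mathfrak{g}_\delta$ the set of $x\in\mathfrak{g}$ that can be written as
\begin{equation}\label{int}
x(v)=\int_{(-\infty,0)}e_t(v)\,d\rho(t),\qquad v\in V.
\end{equation}
Here $\rho$ is a $\sigma$-finite Borel measure, the vectors $e_t\in\mathfrak{g}$ satisfy $\delta e_t=te_t$ and may be zero, and $t\mapsto e_t(v)$ is $\rho$-integrable for each $v$.

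Denote by $\mathcal{B}$ the set of symmetric bilinear forms $b$ on $V$ such that
$$b(\varepsilon u,v)=b(u,\varepsilon v),\qquad b(v,v)\ge0\ge b(\varepsilon v,v),\qquad u,v\in V.$$
A functional $x$ is \textit{$b$-bounded} if $x(v)^2\le Cb(v,v)$ for some $C$ and all $v$.

\textbf{Lemma 2.} \textit{A functional belongs to $\mathfrak{g}_\delta$ if and only if it is $b$-bounded for some $b\in\mathcal{B}$. The set $\mathfrak{g}_\delta$ is a linear subspace, and $\delta\mathfrak{g}_\delta=\mathfrak{g}_\delta$.}

\textbf{Proof.} Fix a basis $\{v_k\}$ of $V$. Given (\ref{int}), choose $c_k>0$ so that $w(t)=\sum c_k|e_t(v_k)|$ is integrable, and put
$$b(u,v)=\int_{\{0<w<\infty\}}\frac{e_t(u)e_t(v)}{w(t)}\,d\rho(t).$$
The integral converges because $e_t(u)/w(t)$ is bounded for each $u$. Since $e_t(\varepsilon u)=te_t(u)$, we have $b\in\mathcal{B}$. By the Cauchy--Schwarz inequality, $x$ is $b$-bounded.

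Conversely, let $x$ be $b$-bounded with $b\in\mathcal{B}$. The kernel $R$ of $b$ is $\varepsilon$-invariant. Complete $V/R$ to a real Hilbert space with respect to $b$. There $-\varepsilon$ is a densely defined nonnegative symmetric operator with dense range. Its Friedrichs extension $A$ is nonnegative and self-adjoint, and is injective because its range is dense. So the spectral measure $\Pi$ of $-A$ is concentrated on $(-\infty,0)$.

Write $x(v)=\langle v,x^*\rangle$. The signed measures $m_v=\langle\Pi(\cdot)v,x^*\rangle$ are linear in $v$, have total mass $x(v)$, and satisfy $dm_{\varepsilon v}=t\,dm_v$. They are absolutely continuous with respect to $\rho=\langle\Pi(\cdot)x^*,x^*\rangle$. Define $e_t$ on the basis by $e_t(v_k)=(dm_{v_k}/d\rho)(t)$. The countably many equalities $e_t(\varepsilon v_k)=te_t(v_k)$ hold outside one null set. Putting $e_t=0$ on that set, we obtain (\ref{int}).

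The last assertion follows because $\mathcal{B}$ is closed under addition and under $b\mapsto b(\varepsilon^{k}\cdot,\varepsilon^{k}\cdot)$, $k=\pm1$. $\Box$

By Lemma 2, $\Lambda_\delta=\Lambda\cap\mathfrak{g}_\delta$ is a $\delta$-invariant direct summand of $\Lambda$. A basis $x_1,\dots,x_r$ of $\Lambda_\delta$ therefore defines an epimorphism
$$\ell:Y\to\mathbb{Z}^r,\qquad \ell(y)=(x_1(y),\dots,x_r(y)),$$
and $\ell(\varepsilon y)=M\ell(y)$ for a matrix $M\in GL_r(\mathbb{Z})$. Put
$$N={\rm Ker}\,\ell,\qquad T_\delta=A(X,N),\qquad H=(I-\varepsilon)Y.$$
Then $T_\delta$ is an $r$-dimensional $\delta$-invariant subtorus of $T$, and $M$ is the matrix of $\delta|_{T_\delta}$ acting on characters. Note that $N\supset Y_0$.

The next lemma is a substitute for Cram\'er's theorem, which fails on groups containing circles.

\textbf{Lemma 3.} \textit{Let $b$ be a nonnegative symmetric bilinear form on $V$. Let $N_b$ consist of the $y\in Y$ annihilated by all $b$-bounded elements of $\Lambda$. Let $f,f^\circ$ be characteristic functions with $f(y)f^\circ(y)=e^{-b(y,y)}$, and put $\psi=-\log|f|$. Then}
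$$\partial f(y,z)=e^{-2\beta(y,z)},\qquad \beta(y,z)^2\le\psi(y)\psi(z),\qquad y\in Y,\ z\in N_b,$$
\textit{where $\beta(y,\cdot)$ is a real linear functional on the span $U$ of $N_b$ in $V$.}

\textbf{Proof.} \textbf{1.} We first find a subspace on which the exponential map is injective. The $b$-bounded elements form a direct summand of $\Lambda$. Take a basis $\{x_i\}$ of it and elements $y_i\in Y$ with $x_i(y_i)=1$ and $x_i(y_k)=0$ for $k\ne i$. The projection $Pv=v-\sum x_i(v)y_i$ maps $Y$ onto $N_b$ and $V$ onto $U$, and $b(Pv,Pv)\le Cb(v,v)$.

Let $U'$ be the space of linear functionals on $U$, and let $\Lambda'\subset U'$ consist of those that are integer-valued on $N_b$. The map $x\mapsto xP$ embeds $\Lambda'$ in $\Lambda$, so $\Lambda'$ is countable. If $x\in\Lambda'$ is $b$-bounded, then so is $xP$. Hence $xP$ vanishes on $N_b$, and $x=0$.

For each nonzero $x\in\Lambda'$ we can thus choose $u_{x,k}\in U$ with $x(u_{x,k})=1$ and $b(u_{x,k},u_{x,k})\le2^{-k}$. The set
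$$W=\{\eta\in U':\ \lim_{k\to\infty}\eta(u_{x,k})=0\ \text{ for all }x\in\Lambda'\setminus\{0\}\}$$
is a Borel linear subspace, and $W\cap2\pi\Lambda'=\{0\}$. So the exponential map from $U'$ to the group $N_b^*=X/A(X,N_b)$ is injective on $W$. By the Lusin--Suslin theorem, an injective continuous map of a Borel subset of a Polish space into a Polish space takes Borel sets to Borel sets (\cite[\S39]{Ku}). Hence $\exp W$ is a Borel subgroup, and the inverse $\log:\exp W\to W$ is a Borel homomorphism.

\textbf{2.} Let $\zeta$ be a Gaussian random element of $\mathfrak{g}$ with $\mathbf{E}e^{i\zeta(v)}=e^{-b(v,v)}$. Since $\sum_k\mathbf{E}\zeta(u_{x,k})^2<\infty$, we have $\zeta|_U\in W$ almost surely. Let $\xi,\xi^\circ$ be independent with characteristic functions $f,f^\circ$. Their sum is distributed as $\exp\zeta$, so its image in $N_b^*$ lies in $\exp W$ almost surely. By Fubini's theorem, after opposite shifts of $\xi$ and $\xi^\circ$ the same holds for each of them. Shifts change neither $\partial f$ nor $\psi$.

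Let $\eta,\eta^\circ$ be the logarithms of the images of $\xi,\xi^\circ$. The pairs $(\xi,\eta)$ and $(\xi^\circ,\eta^\circ)$ are independent, their sum is distributed as the pair $(\exp\zeta,\zeta|_U)$, and $(\xi,z)=e^{i\eta(z)}$ for $z\in N_b$. By Cram\'er's theorem on the line, $\eta(u)$ and $\eta^\circ(u)$ are Gaussian for all $u\in U$. Extend $u\mapsto\mathbf{E}\eta(u)$ to some $x\in\mathfrak{g}$. Subtract $(\exp x,x|_U)$ from the first pair and add it to the second. Now $\eta(z)$ is centered with variance $2\psi(z)$, and similarly for $\eta^\circ(z)$ with $\psi^\circ=-\log|f^\circ|$.

\textbf{3.} Fix $y\in Y$ and $z\in N_b$. Consider the entire function $\Phi(w)=\mathbf{E}[(\xi,y)e^{iw\eta(z)}]$ and its analogue $\Phi^\circ$. We have
\begin{equation}\label{entire}
|\Phi(s+it)|\le e^{t^2\psi(z)},\qquad
\Phi(w)\Phi^\circ(w)=e^{-b(y,y)-2wb(y,z)-w^2b(z,z)}.
\end{equation}
So $\Phi$ has no zeros and has order at most 2. By Hadamard's theorem,
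$$\Phi(w)=f(y)\exp\{-2\beta w-(\psi(z)+q)w^2\}$$
for some complex $\beta,q$. The functions $|\Phi(it)|e^{-t^2\psi(z)}$ and $|\Phi^\circ(it)|e^{-t^2\psi^\circ(z)}$ are at most 1, and their product is $e^{-b(y,y)}$. Hence $2t\,{\rm Im}\,\beta+t^2\,{\rm Re}\,q$ is bounded, which gives ${\rm Im}\,\beta={\rm Re}\,q=0$. The inequality in (\ref{entire}) with $s=1$ now shows that $2t\,{\rm Im}\,q$ is bounded above, so $q=0$. With $t=0$ it gives $\psi(y)+2\beta s+\psi(z)s^2\ge0$ for all $s$, so $\beta^2\le\psi(y)\psi(z)$.

Finally, $f(y+z)=\Phi(1)=f(y)f(z)e^{-2\beta}$, and $-2\beta f(y)=\Phi'(0)=i\mathbf{E}[(\xi,y)\eta(z)]$ is linear in $z$. $\Box$

\textbf{Lemma 4.} \textit{Let $f_1,f_2$ be the characteristic functions of a solution. Put $F=f_1f_2$ and $\psi_j=-\log|f_j|$.}

(a) \textit{The function $\partial F$ has the form $(\ref{bimult})$ with $b\in\mathcal{B}$.}

(b) \textit{For all $y,h\in Y$,}
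$$\partial f_1(y,(I-\varepsilon)h)=\partial F(y,-\varepsilon h),\qquad
\partial f_2(y,(I-\varepsilon)h)=\partial F(y,h).$$

(c) \textit{For $y\in Y$ and $z\in N$ we have $\partial f_j(y,z)=e^{-2\beta_j(y,z)}$, where $\beta_j$ is real and linear in $z$, and $\beta_j(y,z)^2\le\psi_j(y)\psi_j(z)$.}

(d) \textit{For each $y\in Y$, the function $\partial f_j(y,\cdot)$ is multiplicative on $N+H$.}

\textbf{Proof.} Put $G(v)=f_1(v)f_2(\varepsilon v)$. Equation (\ref{SD}) reads
$$f_1(u+v)f_2(u+\varepsilon v)=F(u)G(v).$$
Replace $(u,v)$ by $(u+h,v-h)$ and divide by the original equation. Then divide the result by its value at $u=v=0$. This gives
$$\partial f_2(u+\varepsilon v,(I-\varepsilon)h)=\partial F(u,h)\,\partial G(v,-h).$$
The case $v=0$ is the second formula in (b), so the left-hand side equals $\partial F(u+\varepsilon v,h)$. The case $u=0$ then gives $\partial G(v,-h)=\partial F(\varepsilon v,h)$. Hence $\partial F$ is multiplicative in the first variable, and by symmetry in both. So (\ref{bimult}) applies to $F$ and to $G$, with forms $b$ and $-b(\varepsilon\cdot,\cdot)$. Both forms are symmetric and nonnegative, which proves (a). The first formula in (b) follows from $\partial f_1=\partial F/\partial f_2$.

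Each $f_j$ is a factor of $|F(y)|^2=e^{-2b(y,y)}$, and $N\subset N_{2b}$ by Lemma 2. So (c) follows from Lemma 3.

By (b), the expression (\ref{third}) for $f_j$ equals 1 if $w\in H$, and hence if any of its arguments lies in $H$. Therefore $\partial f_j(y,z+k)=\partial f_j(y,z)\,\partial f_j(y,k)$ for $z\in N$ and $k\in H$. The factors are multiplicative in $z$ and in $k$ by (c) and (b). This proves (d). $\Box$

We call a matrix \textit{cyclic} if it has a cyclic vector, that is, if its minimal and characteristic polynomials coincide.

\textbf{Lemma 5.} \textit{Let $M$ be an $r\times r$ matrix over $\mathbb{F}_2$. There is a nonzero bilinear form $\omega$ on $\mathbb{F}_2^r$ with $\omega(u,u)=\omega(u,Mu)=0$ for all $u$ if and only if $M$ is not cyclic.}

\textbf{Proof.} If both identities hold, the forms $\omega(u,v)$ and $\omega(u,Mv)$ are symmetric, so $\omega(Mu,v)=\omega(u,Mv)$. Hence $\omega(M^iu,M^ku)$ equals $\omega(u',u')$ or $\omega(u',Mu')$, where $u'=M^{\lfloor(i+k)/2\rfloor}u$. Both vanish. Thus $\omega=0$ if $M$ is cyclic.

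If $M$ is not cyclic, the $\mathbb{F}_2[t]$-module it defines has at least two invariant factors. It therefore has a quotient $\mathbb{K}^2$, where $\mathbb{K}=\mathbb{F}_2[t]/(p)$ and $p$ is irreducible. Take for $\omega$ the pullback of ${\rm Tr}_{\mathbb{K}/\mathbb{F}_2}(u_1v_2-u_2v_1)$. $\Box$

\textbf{Theorem 1.} \textit{Let $X$ be a second countable locally compact Abelian group with finite-dimensional maximal torus, and let $\delta\in{\rm Aut}(X)$. Let $M$ be the matrix of $\delta|_{T_\delta}$. Then $\delta$ characterizes the Gaussian distribution if and only if both of the following hold:}

(i) \textit{$\det(I-M)=\pm1$;}

(ii) \textit{$M$ is cyclic modulo $2$.}

\noindent\textit{If $T_\delta=\{0\}$, both conditions are regarded as satisfied.}

\textbf{Proof.} \textbf{1.} Assume (i) and (ii), and consider a solution. Condition (i) means that $Y=N+H$. By Lemma 4(d), each $\partial f_j$ is multiplicative in both variables, so $\partial f_j=(-1)^{\omega_j}e^{-2b_j}$ as in (\ref{bimult}). By Lemma 4(c), $\omega_j$ vanishes on $Y\times N$. It is therefore a form on $Y/(N+2Y)=\mathbb{F}_2^r$. Equation (\ref{SD}) gives $\omega_1(u,v)=\omega_2(u,Mv)$, so $\omega_2(u,u)=\omega_2(u,Mu)=0$. By Lemma 5, $\omega_2=0$. Then $\omega_1=0$ too, and the solution is Gaussian.

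\textbf{2.} Assume that (i) or (ii) fails. We first construct even functions $\theta_j:\mathbb{Z}^r\to\mathbb{R}\setminus\{0\}$ with finitely many values, such that $\theta_j(0)=1$, $\partial\theta_1\not\equiv1$ and
$$\partial\theta_1(u,v)\,\partial\theta_2(u,Mv)=1.$$

If (i) fails, $Q=(I-M)\mathbb{Z}^r$ is a proper subgroup. Let $\theta_1=1$ on $Q$ and $\theta_1=2$ outside $Q$, and put $\theta_2=1/\theta_1$. The equation holds because $Mv-v\in Q$.

If (ii) fails, take $\omega_2=\omega$ from Lemma 5 and put $\omega_1(u,v)=\omega(u,Mv)$. Let $\{e_i\}$ be the standard basis, and put $\theta_j=(-1)^{q_j}$ with $q_j(u)=\sum_{i<k}\omega_j(e_i,e_k)u_iu_k$. Then $\partial\theta_j=(-1)^{\omega_j}$, and the equation holds again.

By Lemma 2, there is $b\in\mathcal{B}$ with $b(y,y)\ge\|\ell(y)\|^2$. Put
\begin{equation}\label{b12}
b_1(u,v)=b(u,v)-b(u,\varepsilon v),\qquad b_2(u,v)=b(u,v)-b(u,\varepsilon^{-1}v).
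\end{equation}
These forms are symmetric, $b_j(v,v)\ge b(v,v)$, and $b_1(u,v)+b_2(u,\varepsilon v)=0$. Choose $C>0$ with $\sum_{n\ne0}|\theta_j(n)|e^{-C\|n\|^2}<1$ for $j=1,2$. The numbers $\theta_j(n)e^{-C\|n\|^2}$ are then the Fourier coefficients of a probability density on $T_\delta$. Hence
\begin{equation}\label{example}
f_j(y)=\theta_j(\ell(y))\,e^{-Cb_j(y,y)}
\end{equation}
is the product of a characteristic function and the Gaussian characteristic function $\exp\{-C(b_j(y,y)-\|\ell(y)\|^2)\}$. The functions (\ref{example}) satisfy (\ref{SD}), so they define a solution. If it were Gaussian, $\partial\theta_1$ would be positive and multiplicative in each variable. Having finitely many values, it would equal 1, a contradiction. $\Box$

\bigskip

\noindent\textbf{3. The Skitovich--Darmois theorem for groups of finite and of infinite dimension}

\bigskip

Let $p$ be the product of the distinct minimal polynomials of the totally negative eigenvalues of $\delta|_T$, with $p=1$ if there are none. The roots of $p$ are simple and negative. Hence
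\begin{equation}\label{incl}
\{x\in\Lambda:p(\delta)x=0\}\subset\Lambda_\delta,
\end{equation}
and $p$ divides the characteristic polynomial of $M$ in $\mathbb{Z}[t]$. If $p\ne1$, then $p(1)>1$, so condition (i) fails. Thus, in any dimension, a totally negative eigenvalue of $\delta|_T$ produces a non-Gaussian solution.

\textbf{Lemma 6.} \textit{Let $Y_1$ be an open subgroup of finite index in $Y$. Let $\theta$ be a continuous non-vanishing function with $\theta(0)=1$, $\theta(-y)=\overline{\theta(y)}$ and $\partial\theta=1$ on $Y\times Y_1$. Then $\theta(y)=(x,y)\hat\pi(y)$, where $x\in X$ and $\pi$ is a signed measure on the finite group $A(X,Y_1)$.}

\textbf{Proof.} The restriction of $\theta$ to $Y_1$ is a character. Extend it to $Y$ and divide $\theta$ by the extension. The quotient is a function on the finite group $Y/Y_1$ with conjugate values at opposite points. Its inverse Fourier transform is therefore real. $\Box$

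\textbf{Theorem 2.} \textit{Let $X$ be a second countable locally compact Abelian group of finite dimension with maximal torus $T$, and let $\delta\in{\rm Aut}(X)$.}

(a) \textit{The torus $T_\delta$ is the connected component of zero of ${\rm Ker}\,p(\delta|_T)$. The automorphism $\delta$ characterizes the Gaussian distribution if and only if $\delta|_T$ has no totally negative eigenvalue.}

(b) \textit{Every solution has the form $\mu_j=\gamma_j*\pi_j$, where $(\gamma_1,\gamma_2)$ is a Gaussian solution and the $\pi_j$ are signed measures on the finite group}
$$\{x\in T_\delta:\ 2(I-\delta)x=0\}$$
\textit{whose characteristic functions satisfy $(\ref{SD})$.}

\textbf{Proof.} (a) In finite dimension, $\mathfrak{g}_\delta$ is the sum of the eigenspaces of $\delta$ with negative eigenvalues. So the minimal polynomial of $\delta|_{\Lambda_\delta}$ has integer coefficients and simple negative roots, and hence divides $p$. Thus (\ref{incl}) is an equality, which identifies $T_\delta$. If $p=1$, then $T_\delta=\{0\}$ and Theorem 1 applies. The case $p\ne1$ was treated above.

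(b) Take $b$, $\omega$ and $\beta_j$ from Lemma 4, and let $R$ be the kernel of $b$ in $V$. On the Euclidean space $V/R$ the operator $\varepsilon$ is self-adjoint and nonpositive, so $I-\varepsilon$ is invertible there. Define forms on $V/R$, and hence on $V$, by
$$b_2(u,v)=b(u,(I-\varepsilon)^{-1}v),\qquad b_1(u,v)=-b_2(u,\varepsilon v).$$
They are symmetric and nonnegative, and the functions $e^{-b_j(y,y)}$ satisfy (\ref{SD}). So do the functions $\theta_j(y)=f_j(y)e^{b_j(y,y)}$. By Lemma 4(b),
\begin{equation}\label{signs}
\partial\theta_1(y,(I-\varepsilon)h)=(-1)^{\omega(y,\varepsilon h)},\qquad
\partial\theta_2(y,(I-\varepsilon)h)=(-1)^{\omega(y,h)}.
\end{equation}
In particular, $\partial\theta_j=1$ on $Y\times2H$.

Fix $y$ and $j$, and let $U$ be the span of $N$. For $z\in N$ we have $\partial\theta_j(y,z)=e^{\lambda(z)}$, where $\lambda=2b_j(y,\cdot)-2\beta_j(y,\cdot)$ is a real linear functional on $U$. It vanishes on $U\cap R$, because $\beta_j(y,z)^2\le\psi_j(y)b(z,z)$. It vanishes on $(I-\varepsilon)U$ by (\ref{signs}). Since $I-\varepsilon$ is invertible on the invariant subspace $U/(U\cap R)$ of $V/R$, these two subspaces together span $U$. Hence $\lambda=0$.

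Thus $\theta_j(y+w)=\theta_j(y)\theta_j(w)$ for $w\in N$ and for $w\in2H$, and consequently for $w\in N+2H$. This open subgroup has finite index, since 1 is not an eigenvalue of $M$. Its annihilator is the group in (b). Apply Lemma 6 and include the resulting shifts in $\gamma_j$. $\Box$

In infinite dimension the inclusion (\ref{incl}) can be strict. Let $\Sigma$ be the character group of the discrete group $\mathbb{Q}$. The group $\Sigma^{\aleph_0}$ is second countable, compact, connected and torsion-free. In particular, it contains no circle.

\textbf{Theorem 3.} \textit{Let $1\le m<\infty$. Every $\tau\in{\rm Aut}(\mathbb{T}^m)$ extends to a topological automorphism $\delta$ of $X=\Sigma^{\aleph_0}\times\mathbb{T}^m$ such that $T_\delta=\mathbb{T}^m$.}

\textbf{Proof.} Let $M$ be the matrix of $\tau$ acting on characters. For a Laurent polynomial $v(t)=\sum_kt^kc_k$ with coefficients $c_k\in\mathbb{R}^m$, put $\ell(v)=\sum_kM^kc_k$. Consider the discrete group
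$$Y=\{y\in\mathbb{Q}[t,t^{-1}]^m:\ \ell(y)\in\mathbb{Z}^m\}.$$
It is the direct sum of the constants $\mathbb{Z}^m$ and of $Y\cap{\rm Ker}\,\ell$, a rational vector space of dimension $\aleph_0$. So its character group is $X$, and $V=\mathbb{R}[t,t^{-1}]^m$. Let $\varepsilon$ be multiplication by $t$. Since $\ell(\varepsilon y)=M\ell(y)$, this is an automorphism of $Y$, and its adjoint $\delta$ extends $\tau$. It remains to represent the coordinates of $\ell$ in the form (\ref{int}).

Choose a complex matrix $S$ with $e^S=-M$ whose eigenvalues lie in the strip $|{\rm Im}\,s|\le\pi$. Put
$$J(s)=e^{-(sI-S)^2}(sI-S)^{-1},\qquad
w(s)={\rm Re}\,\frac{J(s-2\pi i)-J(s+2\pi i)}{2\pi i},$$
where $w$ is considered for real $s$ and the real part is taken entrywise. The function $J(s)-(sI-S)^{-1}$ is entire. In the strip $|{\rm Im}\,s|\le2\pi$, the function $J$ decays faster than any exponential as $|{\rm Re}\,s|\to\infty$. By Cauchy's formula, the integral of $e^{ks}J(s)$ over the boundary of this strip is $2\pi i\,e^{kS}=2\pi i(-M)^k$ for each integer $k$. Since $e^{ks}$ has period $2\pi i$, we obtain
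$$\int_{\mathbb{R}}(-e^s)^kw(s)\,ds=M^k,\qquad k\in\mathbb{Z}.$$
Consequently,
\begin{equation}\label{repr}
\ell(v)=\int_{\mathbb{R}}w(s)\,v(-e^s)\,ds,\qquad v\in V.
\end{equation}
Each coordinate of $v\mapsto w(s)v(-e^s)$ is an element of $\mathfrak{g}$ on which $\delta$ acts as multiplication by $-e^s$. The substitution $t=-e^s$ turns (\ref{repr}) into (\ref{int}). $\Box$

We can now say exactly how much the maximal torus determines.

\textbf{Corollary 1.} \textit{Fix $\tau\in{\rm Aut}(\mathbb{T}^m)$, $1\le m<\infty$. Consider all pairs $(X,\delta)$, where $X$ is a second countable locally compact Abelian group with maximal torus $\mathbb{T}^m$ and $\delta\in{\rm Aut}(X)$ extends $\tau$.}

(a) \textit{If $\tau$ has a totally negative eigenvalue, no such $\delta$ characterizes the Gaussian distribution.}

(b) \textit{If $\det(I-\tau)=\pm1$ and $\tau$ is cyclic modulo $2$, every such $\delta$ does.}

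(c) \textit{In all other cases, $\delta$ characterizes the Gaussian distribution whenever $\dim X<\infty$, but some extension of $\tau$ to $\Sigma^{\aleph_0}\times\mathbb{T}^m$ does not.}

\textbf{Proof.} Statement (a) was proved after (\ref{incl}). In (b), the matrix $M$ of $\delta|_{T_\delta}$ is induced by that of $\tau$ on a quotient of $\mathbb{Z}^m$. Surjectivity of $I-\tau$ on characters and cyclicity modulo 2 pass to quotients, so Theorem 1 applies. Statement (c) follows from Theorems 1--3. $\Box$

\textbf{Remark 1.} The automorphism $\tau=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $\mathbb{T}^2$ falls under (b). The automorphism $\tau\times\tau$ of $\mathbb{T}^4$ falls under (c), although it has no nonzero fixed point. Hence condition (ii) of Theorem 1 cannot be omitted.

\bigskip

\noindent\textbf{4. Groups containing exactly one circle}

\bigskip

The identity automorphism of $\mathbb{T}$ falls under case (c) of Corollary 1. We write out the resulting example.

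\textbf{Remark 2.} Let
\begin{equation}\label{group}
Y=\{y\in\mathbb{Q}[t,t^{-1}]:y(1)\in\mathbb{Z}\},\qquad (\varepsilon y)(t)=ty(t).
\end{equation}
Then $X=\Sigma^{\aleph_0}\times\mathbb{T}$ and $\delta|_{\mathbb{T}}=I$. With $S=i\pi$ in the proof of Theorem 3, we have $|w(s)|\le C_0e^{-s^2}$. So (\ref{repr}) gives
$$y(1)^2\le C_1\int_{\mathbb{R}}y(-e^s)^2e^{-s^2}ds.$$
Put $\theta(y)=1$ if $y(1)=0$, and $\theta(y)=2$ otherwise. By (\ref{b12}) and (\ref{example}), for large $C$ the formulas
\begin{align*}
\hat\mu_1(y)&=\theta(y)\exp\Big\{-C\int_{\mathbb{R}}y(-e^s)^2(1+e^{s})e^{-s^2}ds\Big\},\\
\hat\mu_2(y)&=\theta(y)^{-1}\exp\Big\{-C\int_{\mathbb{R}}y(-e^s)^2(1+e^{-s})e^{-s^2}ds\Big\}
\end{align*}
define a solution. On the constant polynomials $2$ and $4$ we have $\partial\theta(2,2)=\partial\theta(4,2)=1/2$. Hence $\partial\hat\mu_j$ is not multiplicative in each variable even on $2Y$. So $\mu_j$ is neither Gaussian nor a convolution of a Gaussian distribution with a signed measure on a subgroup of order 2.

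This contradicts \cite[Theorem 3]{FM2018}. The proof given there reduces to the case where $I-\varepsilon$ is injective on the vector part of the character group. It then treats infinite dimension like finite dimension, where injectivity implies surjectivity. In (\ref{group}), $I-\varepsilon$ is multiplication by $1-t$, which is injective but not surjective on the vector part $(1-t)\mathbb{R}[t,t^{-1}]$.

The same step is used in \cite{FM2018} when $\delta|_{\mathbb{T}}=-I$. We show that the conclusion is nevertheless true in that case, and correct it in the other. Write the elements of $Y=Y_0\times\mathbb{Z}$ as $(z,n)$.

\textbf{Theorem 4.} \textit{Let $X=\mathbb{R}^a\times K\times\mathbb{T}$, where $K$ is a second countable connected compact Abelian group of any dimension containing no circle. Let $\delta\in{\rm Aut}(X)$.}

(a) \textit{If $\delta|_{\mathbb{T}}=-I$, then every solution has the form $\mu_j=\gamma_j*\pi_j$, where the $\gamma_j$ are Gaussian and the $\pi_j$ are signed measures on $\mathbb{Z}(2)\subset\mathbb{T}$.}

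(b) \textit{If $\delta|_{\mathbb{T}}=I$, then the solutions are exactly the pairs of distributions with}
$$\hat\mu_1=\hat\gamma_1\,g,\qquad \hat\mu_2=\hat\gamma_2/g,\qquad g(z,n)=\kappa_ne^{\lambda_n(z)}.$$
\textit{Here $(\gamma_1,\gamma_2)$ is a Gaussian solution, $\kappa_n\in\mathbb{C}\setminus\{0\}$, the $\lambda_n:Y_0\to\mathbb{R}$ are continuous homomorphisms vanishing on $(I-\varepsilon)Y$, $\kappa_0=1$ and $\lambda_0=0$. A non-Gaussian solution exists if and only if the functional $(z,n)\mapsto n$ has a representation $(\ref{int})$. This is possible only if $\dim K=\infty$.}

\textbf{Proof.} Consider a solution and use the notation of Lemma 4. Since $Y_0\subset N$, the function $\partial F$ is positive on $Y\times Y_0$. So $\omega$ is a form on $Y/Y_0=\mathbb{Z}$ with $\omega(1,1)=0$, that is, $\omega=0$. Thus $F$ is a Gaussian characteristic function, and $\partial f_j>0$ on $Y\times H$.

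(a) Here $Y_1=Y_0+H$ equals $Y_0\times2\mathbb{Z}$ and contains $2Y$. Fix $j$. By Lemma 4(d), we have $\partial f_j(y,w)=e^{-2\beta(y,w)}$ for $y\in Y$ and $w\in Y_1$, with $\beta$ real and additive in $w$. The symmetry of (\ref{third}) gives
$$\beta(y+w',w)=\beta(y,w)+\beta(w',w),\qquad w,w'\in Y_1.$$
From $f_j(-y)=\overline{f_j(y)}$ we get $\beta(-y,w)=\beta(y,-w)=-\beta(y,w)$. Writing $y=-y+2y$, we conclude that $2\beta(y,w)=\beta(2y,w)$.

Therefore $\beta$ is the restriction of the continuous symmetric biadditive function $b_j(u,v)=\beta(2u,2v)/4$. This form is nonnegative, since $\beta(w,w)=-\beta(w,-w)=\psi_j(w)$. Now apply Lemma 6 to $f_j(y)e^{b_j(y,y)}$, noting that $A(X,Y_1)=\mathbb{Z}(2)$.

(b) Here $H\subset Y_0$. Put $y_1=(0,1)$, and define symmetric biadditive forms by
$$b_j(z,z')=\beta_j(z,z'),\quad b_j(y_1,z)=\beta_j(y_1,z),\quad b_j(y_1,y_1)=\psi_j(y_1),\qquad z,z'\in Y_0.$$
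We have $\beta_j(z,z)=\psi_j(z)$, so the inequality in Lemma 4(c) shows that $b_j$ is nonnegative. Clearly $b_1+b_2=b$. By Lemma 4(b),
$$b_1(y,(I-\varepsilon)h)=-b(y,\varepsilon h),\qquad b_2(y,(I-\varepsilon)h)=b(y,h)$$
for $y\in Y_0\cup\{y_1\}$, and hence for all $y$. It follows that $b_1(u,v)+b_2(u,\varepsilon v)=0$.

The function $f_1(z)e^{b_1(z,z)}$ is a character of $Y_0$; extend it to a character $\chi$ of $Y$. Put $\hat\gamma_1(y)=\chi(y)e^{-b_1(y,y)}$, $\hat\gamma_2=F/\hat\gamma_1$ and $g=f_1/\hat\gamma_1$. Then $(\gamma_1,\gamma_2)$ is a Gaussian solution and $g=1$ on $Y_0$. Hence
$$g(z,n)=g(0,n)e^{\lambda_n(z)},\qquad \lambda_n(z)=2b_1(ny_1,z)-2\beta_1(ny_1,z).$$
By Lemma 4(b) and the formula for $b_1$ above, $\lambda_n$ vanishes on $H$.

Conversely, every $g$ of the stated form is $H$-invariant, so the pair $(g,1/g)$ satisfies (\ref{SD}). Finally, either $T_\delta=\{0\}$, or $T_\delta=\mathbb{T}$ and $M=1$. The last two assertions therefore follow from Theorems 1 and 2. $\Box$

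For the group (\ref{group}) we can also tell which Gaussian distributions of $L_1$ admit non-Gaussian summands. Let $\rho$ be a positive measure on $(-\infty,0)$ with finite moments of all integer orders, positive and negative. Call $\rho$ \textit{indeterminate} if another positive measure on $(-\infty,0)$ has the same moments. Up to reflection, this is indeterminacy in the strong Stieltjes moment problem \cite{JTW}.

\textbf{Proposition 1.} \textit{Let $X$ and $\delta$ be given by $(\ref{group})$, and let $\gamma$ be the Gaussian distribution with $\hat\gamma(y)=\exp\{-\int y^2d\rho\}$. A non-Gaussian solution with $\mu_1*\mu_2=\gamma$ exists if and only if $\rho$ is indeterminate.}

\textbf{Proof.} Put $b(u,v)=\int uv\,d\rho$ and $b_0(u,v)=u(1)v(1)$.

\textbf{1.} Every positive measure $\nu$ on $(-\infty,0)$ with the moments of $\rho$ gives nonnegative forms
\begin{equation}\label{moment}
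b_1(u,v)=\int\frac{-t\,uv}{1-t}\,d\nu,\qquad b_2(u,v)=\int\frac{uv}{1-t}\,d\nu.
\end{equation}
They satisfy $b_1+b_2=b$ and define a Gaussian solution.

Suppose that $\rho'\ne\rho$ has the moments of $\rho$. By the Weierstrass theorem in the variable $(1-t)^{-1}\in(0,1)$, there is a least $k\ge1$ with $c=\int(1-t)^{-k}d(\rho-\rho')\ne0$. Put $\sigma=(1-t)^{1-k}(\rho-\rho')$. Partial fractions show that $\int v\,d\sigma=0$ and $\int v(1-t)^{-1}d\sigma=cv(1)$ for every Laurent polynomial $v$. Also $|\sigma|\le\rho+\rho'$, so the measures $(\rho+\rho'\pm\sigma)/2$ are positive and have the moments of $\rho$.

Let $b_j$ be the forms (\ref{moment}) for $\nu=(\rho+\rho')/2$. Applying (\ref{moment}) to the two measures just constructed shows that the forms $b_j-|c|b_0/2$ are nonnegative. The Gaussian distribution on $\mathbb{T}$ with coefficients $e^{-|c|n^2/2}$ has a strictly positive continuous density. So it remains a distribution when all coefficients with $n\ne0$ are multiplied by $\kappa$ or by $1/\kappa$, for $\kappa>1$ close to 1. As in (\ref{example}), we obtain a non-Gaussian solution with $\mu_1*\mu_2=\gamma$.

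\textbf{2.} Conversely, write such a solution as in Theorem 4(b), and let $b_1,b_2$ be the forms of $\gamma_1,\gamma_2$. Here $Y_0/H$ is a torsion group, so all $\lambda_n$ vanish. We claim that $b_1-cb_0$ and $b_2+cb_0$ are nonnegative for some $c\ne0$.

If $|\kappa_n|\ne1$ for some $n$, take $c=n^{-2}\log|\kappa_n|$. Since $|f_j|\le1$, both forms are nonnegative on $\{y\in Y:y(1)=n\}$. By homogeneity and continuity they are nonnegative on $V$.

If all $|\kappa_n|=1$, then $f_1(y)\overline{f_1(y)}=e^{-2b_1(y,y)}$. Moreover $\mu_1$ is not Gaussian, for otherwise $g$ would be a character and the solution would be Gaussian. By Lemma 3, $N_{2b_1}\ne Y$. So $y\mapsto y(1)$ is $b_1$-bounded, and any small $c>0$ will do.

Thus $b_2$ and $b_2+cb_0$ are distinct elements of $\mathcal{B}$. Each element of $\mathcal{B}$ has the form $\int uv\,d\nu$ with a positive measure $\nu$ on $(-\infty,0)$. Indeed, in the proof of Lemma 2 we now have $t^k=(-A)^k1$ for all $k\in\mathbb{Z}$, so we can take $\nu=\langle\Pi(\cdot)1,1\rangle$. Let $\nu,\nu'$ represent our two forms. Since $b_2(u,(1-t)v)=b(u,v)$ and $b_0(u,(1-t)v)=0$, the distinct measures $(1-t)\nu$ and $(1-t)\nu'$ both have the moments of $\rho$. $\Box$

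\end{document}
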